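# The Best Rule for Adding Connected Subtour Constraints Takes $n^{\Theta(\log n)}$ Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine how fast the subtour elimination relaxation of the Traveling Salesman Problem can be solved by alternating Linear Programming and separation, when every added constraint comes from a violated set that is connected in the support of the current solution. We construct metric instances with $n$ cities on which every rule of this kind needs $n^{(1/4-o(1))\log_2 n}$ rounds, even if it knows the instance or adds all such sets at once. Conversely, a simple polynomial-time rule stops within $n^{\log_2 n}$ rounds on every instance, provided that LP ties are broken lexicographically. If sets with up to $r\le\sqrt n/4$ components are allowed, the best worst-case number of rounds is $n^{\Theta(\log n/\log(r+1))}$.

## 1 Introduction

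Since the work of Dantzig, Fulkerson and Johnson [6], the subtour elimination relaxation has usually been solved by a simple loop: solve an LP containing some of the constraints, add constraints that its optimum violates, and repeat. Grötschel, Lovász and Schrijver [7] proved that the relaxation is solvable in polynomial time. Their algorithm, however, separates centers of ellipsoids rather than LP optima, so their theorem gives no bound for the loop.

Carr and Lancia [1] draw attention to this dependence on the ellipsoid method as one reason for preferring compact formulations. They build the maximum flow separation into a single LP of polynomial size (see also Martin [9]), which any polynomial LP algorithm can solve. They also report that iterated separation sometimes goes through long runs with little change in the bound. This raises a question about their comparison. Is the advantage of the compact formulation real, or could a better choice of violated constraints make the loop polynomial as well?

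The question needs some restriction on the constraints, since a rule that is told an optimal laminar basis finishes in fewer than $n$ rounds. We use a property shared by the standard separation routines. A subtour is connected in the support of the current solution. So is a component of the support, a side of a minimum cut of a connected support, and the set reached from the source at the end of a maximum flow computation. More generally, we allow sets with at most $r$ connected pieces. Within this class the rule is arbitrary: it may use the lengths, the history and unlimited computation, and it may add any number of sets per round.

We show that no such rule is polynomial when $r=n^{o(1)}$. For $r\le\sqrt n/4$, all of them need $n^{\Omega(\log n/\log(r+1))}$ rounds on a single metric instance. During these rounds every LP optimum is unique and integral, and the bound stays at most $1/n$ of its final value. We also give a rule that looks only at the current solution and, with lexicographic tie-breaking in the LP, matches this up to a constant factor in the exponent.

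The closest positive result is due to Chandrasekaran, Végh and Vempala [2], who solve minimum-cost perfect matching in $O(n\log n)$ rounds with carefully selected blossom inequalities. Dadush, Hojny, Huiberts and Weltge [5] note that no general quantitative guarantee is known for the loop. Exponential examples are known for Kelley's method on general convex functions [10, Section 3.3]. For the TSP, Pferschy and Staněk [11] test selection rules, including a preference for small subtours, in a loop that solves integer programs. Vercesi and Buchanan [12] study how many constraints the integer model needs. For the subtour LP, we know of no published superpolynomial lower bound covering all rules that add connected sets, and of no published subexponential upper bound for such a rule.

All logarithms are to base 2.

## 2 Reoptimization and Separation

Consider the complete graph on $V$, where $|V|=n\ge3$, with edge lengths $d$. By a *set* we mean a nonempty proper subset of $V$. For a family $F$ of sets, let LP$(F)$ be

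$$\min\ dx$$

subject to

$$x(\delta(\{i\}))=2\quad (i\in V),\qquad 0\le x\le 1, \tag{1}$$

$$x(\delta(S))\ge 2\quad (S\in F). \tag{2}$$

Let $x(F)$ be its lexicographically smallest optimal solution. Some convention on ties is needed. With equal lengths, an adversarial solver could keep returning pairs of disjoint cycles, each pair violating a single new constraint.

A set $S$ is *violated* by $x$ if $x(\delta(S))<2$. The loop starts from $F_1=\emptyset$ and computes $x^t=x(F_t)$. If no set is violated, it stops. Otherwise, in *round* $t$, a rule adds one or more violated sets to $F_t$, giving $F_{t+1}$.

The *pieces* of $S$ are the connected components of the graph induced on $S$ by the edges with $x^t_e>0$. An *$r$-rule* adds only sets with at most $r$ pieces. Since $S$ and $V\setminus S$ give the same constraint, it is enough that one of the two sides qualifies.

We define the *small-set rule* with parameter $r$ as follows. Let $s$ be the minimum size of a violated set. The *level* of the round is the integer $j$ such that $(r+1)^j\le s<(r+1)^{j+1}$. The rule adds all violated sets of size less than $(r+1)^{j+1}$.

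Its analysis uses standard uncrossing arguments, for laminar bases as in [4] and for minimal violated sets as in [13]. It also uses Clarkson's idea [3] of charging rounds to the constraints of a basis, which we apply separately to each level.

**Theorem 1** *For every integer $r\ge1$, the small-set rule is an $r$-rule. It adds at most $n^{r+2}$ sets per round, and these can be found from $x^t$ alone by $O(n^{r+3})$ minimum cut computations. For all lengths $d$, with lexicographic tie-breaking, the loop stops after fewer than*

$$n^{\,1+\lfloor\log(n/2)/\log(r+1)\rfloor}$$

*rounds. For $r=1$ this is at most $n^{\log n}$.*

**Proof** Every piece of a violated set is violated. In a round of level $j$ it therefore has at least $(r+1)^j$ cities, so an added set has at most $r$ pieces.

We shall use the following fact, which holds edge by edge and hence for every $x\ge0$:

$$x(\delta(S\setminus T))+x(\delta(T\setminus S))\le x(\delta(S))+x(\delta(T)). \tag{3}$$

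*(Number of rounds.)* By perturbing $d$, we may assume that $x(F)$ is the unique optimum of LP$(F)$ for each of the finitely many families $F$.

Consider an interval of consecutive rounds, all of level at most $j$. We claim that at most $n-2$ of them have level exactly $j$. Let $F$ be the family at the start of the interval, let $A$ consist of all sets of size less than $(r+1)^{j+1}$, and put $x^*=x(F\cup A)$.

Among the optimal dual solutions of LP$(F\cup A)$, choose one that minimizes $\sum_{S\in A}|S|y_S$, where $y_S$ is the multiplier of (2). Suppose that $S,T\in A$ have positive multipliers and intersect, with neither containing the other. Move a small amount of weight from $S$ and $T$ to $S\setminus T$ and $T\setminus S$, which belong to $A$. By (3), the dual solution stays feasible. Its value is unchanged and the sum decreases, a contradiction.

Hence $B=\{S\in A: y_S>0\}$ is laminar, and it has at most $n-2$ members other than singletons. The same dual solution shows that $x(F\cup B)=x^*$.

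For a round $t$ of the interval we have $F\subseteq F_t\subseteq F\cup A$, so $dx^t\le dx^*$. Also $x^t\ne x^*$, because $x^t$ violates a member of $A$. Thus $x^t$ is infeasible for LP$(F\cup B)$, and violates a member of $B$. By (1), this member is not a singleton. If the round has level $j$, the member is added and is never violated again. This proves the claim.

Let $N_j$ be the greatest length of an interval of rounds of level at most $j$, with $N_{-1}=0$. The claim gives $N_j\le(n-2)+(n-1)N_{j-1}$, so $N_j+1\le(n-1)^{j+1}$. The complement of a violated set is violated, so $s\le n/2$ in every round. The stated bound follows.

*(Number of sets.)* Fix a round and write $x=x^t$. By (3), if two violated sets are not nested, then one of their two differences is violated. In particular the inclusionwise minimal violated sets, which we call *cores*, are pairwise disjoint.

Suppose that a violated set $S$ contains some but not all of a core $C$. Neither $C\cap S$ nor $C\setminus S$ is violated. The weight $\omega$ of the edges between these two parts therefore satisfies

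$$x(\delta(C))+2\omega=x(\delta(C\cap S))+x(\delta(C\setminus S))\ge4,$$

so $\omega>1$. These edges lie in $\delta(S)$, and hence this happens for at most one core.

Let $R$ contain exactly one city of each core. An added set $S$ contains at least one and at most $r$ whole cores, so $1\le|S\cap R|\le r+1$. Two violated sets with the same intersection with $R$ are nested, since their differences miss $R$ and cannot be violated. There are at most $n^{r+1}$ possible intersections, with fewer than $n$ violated sets for each.

*(Finding the sets.)* Start with $R=V$ and examine the cities in turn. Delete $i$ from $R$ unless some violated set meets $R$ exactly in $\{i\}$, which one minimum cut computation decides. The result is a minimal transversal of the violated sets, so it consists of one city of each core.

For each nonempty $T\subsetneq R$ with $|T|\le r+1$, list the violated sets with $S\cap R=T$ by deciding the other cities one at a time. A minimum cut computation tells whether a partial decision extends to a violated set. The search has depth at most $n$ and fewer than $n$ solutions, so it takes $O(n^2)$ computations. The lists contain all cores, which determine $s$, and all the sets to be added. ∎

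Note that the choice $r=\lceil\log n/\log\log n\rceil$ balances the two estimates. The loop then generates $n^{O(\log n/\log\log n)}$ constraints in total.

## 3 The Example

We arrange groups of cities at the leaves of a binary tree and put a counter at every internal node. The counter must advance $q$ times before it joins its two subtrees. It advances only when the added constraint separates the two subtrees without cutting through either. A connected set can do this only after one subtree has become a single cycle. Each advance, however, makes the constraints collected below the counter useless, and both subtrees fall apart again.

### 3.1 The cities

For sufficiently large $n$, put

$$H=\left\lfloor\tfrac12\log n\right\rfloor,\qquad q=\left\lfloor\frac{\sqrt n}{11\log n}\right\rfloor. \tag{4}$$

Take two complete binary trees of height $H$. Leaves have height 0, and the word *node* is reserved for their internal vertices. We shall designate some edges of the complete graph as *fixed edges* and some as *gadget edges*.

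**Rings.** Each leaf carries a *ring*, which is a cyclic sequence of *slots*. A slot is an ordered pair of cities. The second city of each slot is joined to the first city of the next by two fixed edges, through a new city. The slots are created below, and their order in a ring is arbitrary.

A slot is *closed* when its two cities are joined by a path whose interior avoids all rings. Closing all the slots of a ring by disjoint paths turns it into a cycle.

**Conveyors.** A *conveyor* from a city $a$ to a city $b$ through rings $R_1,\dots,R_m$ is a path

$$a,\ \tau_1,\alpha_1,\ \tau_2,\alpha_2,\ \dots,\ \tau_m,\alpha_m,\ \beta_m,\tau'_m,\ \dots,\ \beta_1,\tau'_1,\ b$$

of gadget edges whose interior cities are new. Here $(\alpha_i,\beta_i)$ is a slot of $R_i$, and $\tau_i\tau'_i$ is a fixed edge.

The conveyor has $4m+1$ edges, which we number along the path. Together with the fixed edges:

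- its even edges form the paths $\alpha_i\tau_i\tau'_i\beta_i$;
- its odd edges form the paths $\alpha_i\tau_{i+1}\tau'_{i+1}\beta_i$ for $i<m$, the edge $\alpha_m\beta_m$, and the path $a\tau_1\tau'_1b$.

Thus either choice closes all the slots of the conveyor, and the odd edges also join $a$ to $b$.

**Gadgets.** Each node $g$ has its own cities $s,s'$ and $p_1,p'_1,\dots,p_q,p'_q$, with fixed edges $p'_vp_{v+1}$ for $v<q$. It has two *main slots*. The slot $(s,p_1)$ lies in the leftmost ring under its left child, and $(s',p'_q)$ lies in the leftmost ring under its right child.

The gadget of $g$ is the union of the following internally disjoint paths from $s$ to $s'$, all of odd length.

- For $v\le q$, the path $P_v$ has three parts: a conveyor from $s$ to $p_v$ through all rings under the left child, the edge $p_vp'_v$, and a conveyor from $p'_v$ to $s'$ through all rings under the right child.
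- The path $P_{q+1}$ is $s,\alpha_1,\beta_1,\dots,\alpha_m,\beta_m,s'$. The pairs $(\alpha_i,\beta_i)$ are new slots, one in each ring under $g$ other than the two that hold its main slots, taken from left to right.

Every city of a gadget meets exactly one fixed edge, and every other city meets two.

A gadget at height $h$ has at most $7q2^h$ cities. Including one connecting city per slot, the construction has at most $21qH2^H\le n$ cities. We reach exactly $n$ by subdividing a fixed edge of a ring. The cities of the two trees form the *halves* $V_1$ and $V_2$.

### 3.2 The states and their cuts

Suppose that each node $g$ is given numbers $u_{g,1},\dots,u_{g,q+1}\ge0$ with sum 1. Define $x[u]$ to be $u_{g,v}$ on the odd edges of the path $P_v$ of $g$ and $1-u_{g,v}$ on its even edges. Let it be 1 on the fixed edges and 0 on all other edges. Then $x[u]$ satisfies (1).

A *state* $z$ gives each node a value $z_g\in\{1,\dots,q+1\}$. We write $x[z]$ for the integral point with $u_{g,z_g}=1$ for all $g$. Value $v$ corresponds to the perfect matching $M_{g,v}$ of the gadget that consists of the odd edges of $P_v$ and the even edges of the other paths. A node with value $q+1$ is *final*. A state is *regular* if no final node lies below another.

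If $z_g=v\le q$, all the slots of $g$ are closed. In particular, $s$ is joined to $p_v$ and then through $p'_{v-1},p_{v-1},\dots$ to $p_1$. Symmetrically, $s'$ is joined to $p'_v$ and then to $p'_q$.

If $g$ is final, its conveyor slots are still closed, and it leaves exactly one slot open in each ring under it. In a regular state all other slots of these rings are closed, so each ring becomes a path. The odd edges of $P_{q+1}$ and the path $p_1p'_1\cdots p_qp'_q$ join these paths into one cycle.

Hence, in a regular state, the cycles of $x[z]$ are:

- one cycle for each final node, containing exactly the rings under it;
- one cycle for each leaf without a final ancestor, containing only the ring of that leaf.

Now let $z$ be regular and let $S$ be violated by $x[z]$. A cycle crosses a cut an even number of times, so $S$ is a union of cycles, and these are its pieces. We say that $S$ *splits* a node if some rings under the node lie in $S$ and some do not. Ancestors of split nodes are split, and no split node is final in $z$.

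No fixed edge lies in $\delta(S)$. Therefore, for every $u$,

$$x[u](\delta(S))=\sum_g\sum_v c_{g,v}\,u_{g,v},\qquad c_{g,v}=|M_{g,v}\cap\delta(S)|, \tag{5}$$

and $c_{g,z_g}=0$ for all $g$.

**Lemma 1** *Let $z$ be regular, let $S$ be violated by $x[z]$, and let $v\ne z_g$.*

*(a) If $g$ is not split, then $c_{g,v}=0$.*

*(b) If $g$ is split, then $c_{g,v}\ge2$.*

*(c) If $g$ is split and no node below it is split, then $c_{g,v}=2$.*

**Proof** Each city of the gadget lies on the same cycle as some ring under $g$. This gives (a).

The symmetric difference of $M_{g,z_g}$ and $M_{g,v}$ is the cycle $P_{z_g}\cup P_v$. Since $M_{g,z_g}$ avoids $\delta(S)$, the number $c_{g,v}$ counts the edges of this cycle in $\delta(S)$. If $g$ is split, then $z_g\le q$, so $P_{z_g}$ visits every ring under $g$. The cycle thus visits both sides of the cut, which gives (b).

For (c), after complementing $S$ if necessary, the rings under the left child lie in $S$ and those under the right child lie outside. The cities of the gadget that belong to $S$ are then:

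- its slot cities in the left rings, including $s$;
- all interior cities of its left conveyors;
- the cities $p_1,p'_1,\dots,p'_{z_g-1},p_{z_g}$.

These form a proper initial segment of each of $P_1,\dots,P_{q+1}$. Each path therefore crosses the cut exactly once, and $c_{g,v}=2$. ∎

### 3.3 The lengths

Give each node a positive integer *rank* $\rho(g)$, strictly increasing toward the roots. We use one of two rankings.

- The *general ranking* numbers the nodes $1,2,\dots$ with distinct ranks.
- The *height ranking* takes $\rho(g)$ to be the height of $g$. We use it only for $r=1$.

If a violated set splits some node, its *key* is the split node of least rank. The key is unique under the general ranking. Under the height ranking it is unique for a set with one piece, whose split nodes are the proper ancestors of a single leaf or final node. Lemma 1(c) applies to the key. A violated set that splits no node is one of the halves.

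The weights grow geometrically with the rank, a device familiar from Klee and Minty [8]. Let $E_1$ contain the fixed edges, and let $E_0$ contain the edges that are neither fixed nor gadget edges. Let $e_{g,v}$ be the first edge of the path $P_v$ of $g$. Put $K=n^5$ and $W=K^{1+\max\rho}$, and define

$$\theta(x)=x(E_0)+\sum_{e\in E_1}(1-x_e),\qquad f(x)=W\theta(x)+\sum_gK^{\rho(g)}\sum_v v\,x_{e_{g,v}}.$$

The length $d_e$ is the coefficient of $x_e$ in $f$, plus $3W$, plus a further $2n^2W$ if $e$ joins the two halves.

Before the last term is added, all lengths lie in $[2W,4W]$ and so satisfy the triangle inequality. Adding a constant across a cut preserves this. The lengths are integers with $O(\sqrt n\log n)$ bits for the general ranking, and with $O(\log^2n)$ bits for the height ranking. For $x$ satisfying (1),

$$dx=f(x)+2n^2W\,x(\delta(V_1))+\text{constant}. \tag{6}$$

Let $F$ be a family in which each set $S$ is violated in some regular state $z^S$, and has a key with respect to that state. We define a state $z$ by treating the nodes in order of decreasing rank. Say that $S\in F$ *excludes* the value $v$ at $g$ if

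- the key of $S$ is $g$ and $z^S_g=v$, and
- $z_w=z^S_w$ for every other node $w$ split by $S$.

These nodes $w$ have higher rank than $g$, so their values are already defined. Let $z_g$ be the least value that is not excluded. It exists, since $q+1$ is never excluded.

**Lemma 2** *The state $z$ is regular, and $x[z]$ is the unique optimum of LP$(F)$.*

**Proof** Let $w$ be final in $z$, and let $g$ lie below $w$. A set $S$ with key $g$ splits $w$, so $z^S_w\le q$ and $z^S_w\ne z_w$. Nothing is excluded at $g$, and $z_g=1$. Thus $z$ is regular.

For each $S\in F$, the states $z$ and $z^S$ differ at some node split by $S$. Otherwise the value of its key in $z$ would be excluded. By (5) and Lemma 1(b), $x[z]$ is feasible.

Now let $x$ be any feasible point, and put $\theta=\theta(x)\ge0$. We first find $u$ with

$$\|x-x[u]\|_1\le n^3\theta. \tag{7}$$

If $\theta\ge1$, any $u$ will do. Suppose $\theta<1$. By (1), the values of $x$ on the gadget edges at any gadget city add up to within $\theta$ of 1. Let $u_{g,v}=x_{e_{g,v}}/\sum_{v'}x_{e_{g,v'}}$. The difference between $x$ and $x[u]$ is at most $\theta$ on the first edge of each path, and it grows by at most $\theta$ from one edge to the next. It is therefore at most $n\theta$ on each of the fewer than $2n$ gadget edges. The other edges contribute $\theta$ in total, and (7) follows.

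Put

$$\varepsilon_g=1-u_{g,z_g},\qquad \Delta_g=\theta+\sum_{w:\,\rho(w)>\rho(g)}\varepsilon_w.$$

Each value $v<z_g$ is excluded at $g$ by some $S\in F$. For this set, $c_{w,z_w}=0$ for all $w\ne g$, and all coefficients are at most $n$. By (5), (7) and Lemma 1(a),(c),

$$2-n^3\theta\ \le\ x[u](\delta(S))\ \le\ 2(1-u_{g,v})+n\sum_{w:\,\rho(w)>\rho(g)}\varepsilon_w .$$

Hence $u_{g,v}\le n^3\Delta_g$ for all $v<z_g$. Using (7) again, together with $(q+1)^2\le n$, we obtain

$$\sum_v v\,x_{e_{g,v}}-z_g\ \ge\ \varepsilon_g-(q+1)\sum_{v<z_g}u_{g,v}-(q+1)n^3\theta\ \ge\ \varepsilon_g-n^4\Delta_g .$$

Consequently

$$f(x)-f(x[z])\ \ge\ W\theta+\sum_gK^{\rho(g)}\left(\varepsilon_g-n^4\Delta_g\right).$$

There are fewer than $n$ nodes. After expanding the $\Delta_g$, the coefficient of $\varepsilon_w$ on the right therefore exceeds $K^{\rho(w)}-n^5K^{\rho(w)-1}=0$. The coefficient of $\theta$ is positive for the same reason.

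So $f(x)\ge f(x[z])$, and equality forces $\theta=0$ and all $\varepsilon_g=0$, that is, $x=x[z]$. Since $x[z](\delta(V_1))=0$, the lemma follows from (6). ∎

### 3.4 The number of rounds

**Theorem 2** *For every sufficiently large $n$ there is a metric instance with $n$ cities, and integer lengths of $O(\sqrt n\log n)$ bits, with the following property. For every $r\ge1$, every $r$-rule needs at least*

$$q^{\lfloor H/k\rfloor}$$

*rounds, where $k=\lfloor\log r\rfloor+1$ and $q,H$ are given by (4). In each of these rounds the LP optimum is unique and integral, and its value is at most $1/n$ of the value of the full relaxation.*

*For $r=1$ the bound is $n^{(1/4-o(1))\log n}$, and it also holds on a metric instance whose lengths have $O(\log^2n)$ bits.*

**Proof** Use the general ranking, or the height ranking for the last statement. By induction and Lemma 2, until a half has been added the unique optimum is $x^t=x[z^t]$ for a regular state $z^t$. Such a point violates both halves, so the loop cannot stop before adding one. Let $t^*$ be the first round in which it does.

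For $t\le t^*$ we have $dx^t\le4nW$, whereas the full relaxation has value at least $4n^2W$. It remains to bound $t^*$. We use the following observation.

(∗) *Suppose that a set added in a round $t\le t^*$ contains all rings under a node $w$ of height $h\ge k$, and that no proper ancestor of $w$ is final. Then some node at or below $w$, of height at least $h-k+1$, is final.*

Indeed, otherwise the $2^k$ subtrees of height $h-k$ below $w$ have no cycle in common, and the set has at least $2^k>r$ pieces.

We now prove the following claim by induction on $h$.

(∗∗) *If a node $g$ of height $h$ is final in $z^t$, where $t\le t^*$, then there are at least $q^{\lceil h/k\rceil}$ rounds before $t$ whose states agree with $z^t$ on all proper ancestors of $g$.*

Since $g$ is final, each value $v\le q$ is excluded at $g$ by a set $S_v$, added in some round $t_v<t$. In that round $g$ has value $v$. The proper ancestors of $g$ are split by $S_v$, so they have the same values in rounds $t_v$ and $t$. If $h\le k$, the $q$ distinct rounds $t_v$ prove the claim.

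Let $h>k$. Since $g$ is the key of $S_v$, the set $S_v$ contains all rings under one child of $g$. Neither $g$ nor its ancestors are final in round $t_v$, because they are split. By (∗), some node $g_v$ below $g$, of height at least $h-k$, is final in round $t_v$.

By induction, at least $q^{\lceil h/k\rceil-1}$ rounds before $t_v$ agree with round $t_v$ on all proper ancestors of $g_v$. In these rounds $g$ has value $v$, and the proper ancestors of $g$ have their values from $z^t$. The rounds obtained for different $v$ are therefore distinct. Summing over $v$ proves (∗∗).

If $k>H$, the bound of the theorem is 1 and there is nothing to prove. Otherwise, apply (∗) in round $t^*$ to the root of the half that is added. We obtain a final node of height at least $H-k+1$, and (∗∗) gives

$$t^*>q^{\lceil(H-k+1)/k\rceil}=q^{\lfloor H/k\rfloor}. \qquad ∎$$

The bound remains true if the rule may also delete constraints, since Lemma 2 applies to any subfamily of the sets generated so far. It also remains true if each LP is replaced by the corresponding integer program, since the optima are already integral.

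**Corollary 3** *Let $1\le r\le\sqrt n/4$, and let LP ties be broken lexicographically. The minimum, over all $r$-rules, of the worst-case number of rounds on $n$ cities is*

$$n^{\Theta(\log n/\log(r+1))},$$

*both for arbitrary and for metric lengths. The implied constants are absolute.*

**Proof** The upper bound is Theorem 1. In this range $k\le H$, so $\lfloor H/k\rfloor\ge H/(2k)$. Moreover $k\le2\log(r+1)$ and $q=n^{1/2-o(1)}$. Theorem 2 now gives the lower bound. ∎

## 4 Conclusions

For the subtour elimination relaxation, the compact formulation of Carr and Lancia has a superpolynomial worst-case advantage over every version of the loop that adds only connected violated sets. With the right rule and lexicographic tie-breaking, this advantage is only quasi-polynomial. By Theorem 2, a loop that adds violated subtour constraints and always stops within $n^C$ rounds, for a constant $C\ge1$, must sometimes add a cut both of whose sides have $n^{\Omega(1/C)}$ pieces.

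We have not determined the constant in the exponent, which for connected sets lies between $1/4$ and $1$. Our instances are not planar Euclidean and their lengths are superpolynomial, so we do not know whether the lower bound holds in the plane or for polynomially bounded lengths. We also leave open whether a polynomial-time rule that sees only the current solution can achieve polynomial convergence by using sets with many pieces.
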